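\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Req}{\mathrm{Req}}
\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\coal}[1]{\langle\!\langle #1\rangle\!\rangle}

\title{Which Group Knowledge Can a Goal Require?\\ Representation Theorems for Coalitions with Partial Knowledge Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The knowledge requirement of a goal is the class of finite epistemic situations from which a coalition can achieve it. We determine all requirements of the next, until and always goals of alternating-time temporal logic, for finite games with imperfect information and perfect recall, under every transitive pattern of knowledge sharing. A class is the requirement of an until goal iff it is recursively enumerable, closed under disjoint unions, and preserved when the agents know more. Such a class is in NP iff the goal can be chosen with a deadline logarithmic in the size of the situation. The requirements of always goals are the computable intersections of requirements of next goals. If sharing orders the members in a chain, every requirement reduces to nested distributed knowledge. Finally, we prove a Pauly-style representation theorem under imperfect information for recursively enumerable families of coalition powers, with no sharing or with sharing along a chain.
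\end{abstract}

\section{Introduction}

Coalition Logic~\cite{pauly} and Alternating-time Temporal Logic (ATL)~\cite{ahk} describe what groups of agents can enforce. Under imperfect information this depends on what the members know, including what they know about each other. A basic question is which kind of group knowledge a coalition needs in order to reach a goal~\cite{herzig}. Jiang, Zhang and Perrussel~\cite{jzp} study coalitions whose members pool everything they know. They relate ability to distributed knowledge and show that the usual laws of coalition ability survive. They leave the question open for groups that share only in part or not at all.

Answers are known for particular goals. Simultaneous action needs common knowledge~\cite{hm}, and ordered action needs nested knowledge~\cite{bzm,moses}. We ask for the complete list: which conditions on a group's knowledge are necessary and sufficient for \emph{some} goal?

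A goal is a finite game together with an ATL objective. A situation is a finite epistemic model describing what the members know when play begins. The \emph{requirement} of a goal is the class of situations from which the coalition can achieve it. Every requirement is \emph{monotone}, since more knowledge does no harm, and \emph{additive}, since unrelated situations can be handled separately. For every transitive sharing pattern we prove the following.

\begin{enumerate}
\item The requirements of until goals are exactly the monotone, additive and recursively enumerable (r.e.) classes. Deadlines correspond to nondeterministic time: logarithmic deadlines give exactly those of these classes that are in NP, and polynomial deadlines those in NEXPTIME (Theorem~\ref{thm:until}).
\item The requirements of always goals are exactly the computable intersections of requirements of next goals (Theorem~\ref{thm:box}).
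\item If the pattern is a chain, there are only finitely many requirements over a fixed finite set of facts. All are expressed by nested distributed knowledge (Proposition~\ref{prop:chain}). For every other pattern, two facts suffice to produce an undecidable requirement (Corollary~\ref{cor:undec}).
\end{enumerate}

So every computable, monotone and additive notion of group knowledge is precisely what one fixed finite game requires. We use this to describe the powers of all coalitions at once. With no sharing, or with sharing along a chain, four laws characterize the r.e.\ families of powers that arise from finite games whose outcome eventually stabilizes (Theorem~\ref{thm:pauly}). This covers the full sharing of~\cite{jzp}.

Section~2 gives an example and Section~3 sets up the framework. Section~4 characterizes requirements, and Section~5 characterizes coalition powers. Section~6 discusses related work, and Section~7 concludes.

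\section{A Motivating Example}

We vary the shell game used in~\cite{jzp}.

\begin{example}\label{ex}
A ball lies under the left shell ($L$) or the right shell ($R$). Guessers $1$ and $2$ have some information about the ball and about each other, given by a finite set of worlds with a partition for each guesser. They do not share their knowledge. They want to find the ball in every world.
\begin{enumerate}
\item[(a)] Guesser $2$ lifts a shell.
\item[(b)] Guesser $1$ may first send finitely many bits to guesser $2$ through a referee.
\item[(c)] Each guesser privately tells the referee a natural number, digit by digit. The referee lifts the left shell if the first number is smaller, the right shell if it is larger, and no shell otherwise.
\end{enumerate}
\end{example}

All three games have finitely many states. Game (a) can be won iff $K_2L\vee K_2R$ holds at every world. Game (b) can be won iff $D_{\{1,2\}}L\vee D_{\{1,2\}}R$ holds at every world, where $D$ is distributed knowledge: guesser $1$ sends a name for her information set.

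For (c), take the information sets as the vertices of a graph. An $L$-world is an edge from its set for guesser $1$ to its set for guesser $2$, and an $R$-world is an edge in the other direction. The numbers must increase along every edge. Hence the game can be won iff this graph is acyclic, that is, iff
\[
\mu X.\,K_1\bigl(L\rightarrow K_2(R\rightarrow X)\bigr)
\]
holds at every world. A very small game thus requires a \emph{least} fixed point of knowledge, whereas common knowledge is a greatest fixed point. We want to know how far this goes.

\section{The Framework}

In this section we define requirements and establish their elementary properties.

\subsection{Goals and Situations}

Fix a coalition $N=\{1,\dots,n\}$, an \emph{opponent} $0$ standing for everyone else, and a finite nonempty set $C$ of \emph{facts}.

We use the imperfect information concurrent game structures (iCGS) of~\cite{jzp}, with agents $N\cup\{0\}$. An iCGS has finitely many states and actions and a deterministic transition function. Each agent $i$ has an equivalence relation $R_i$ on states, and her available actions are the same in related states. Two histories are related by $\approx_i$ if they have the same length, their corresponding states are $R_i$-related, and $i$ takes the same actions in both. For a group $G$, put ${\approx_G}=\bigcap_{i\in G}{\approx_i}$.

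\begin{definition}
A \emph{sharing pattern} is a reflexive and transitive relation $\preceq$ on $N$. Agent $i$ has access to the knowledge of $S_i=\{j\mid j\preceq i\}$. The pattern is a \emph{chain} if any two agents are comparable. A \emph{plan} for $i$ maps histories to available actions of $i$ and is constant on the classes of $\approx_{S_i}$.
\end{definition}

Full sharing, $S_i=N$, is a chain and gives the strategies of~\cite{jzp}. No sharing, $S_i=\{i\}$, gives the usual uniform strategies with perfect recall. From now on a pattern is fixed.

\begin{definition}
A \emph{goal} $\Gamma$ consists of an iCGS, an initial state $q_c$ for each $c\in C$, and an objective $\bigcirc P$, $\Box P$ or $P\,\U\,Q$, where $P,Q$ are sets of states. We speak of $\bigcirc$-goals, $\Box$-goals and $\U$-goals.
\end{definition}

\begin{definition}
A \emph{situation} is a tuple $M=(W,(\sim_i)_{i\in N},\kappa)$. Here $W$ is a finite, possibly empty, set of worlds, $\kappa\colon W\to C$, and the $\sim_i$ are equivalence relations with ${\sim_i}\subseteq{\sim_j}$ whenever $j\preceq i$.

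An \emph{assignment} gives each agent $i$ a plan for each $\sim_i$-class. It \emph{achieves} $\Gamma$ if, for every world $w$, all paths from $q_{\kappa(w)}$ that follow the plans of the classes of $w$ satisfy the objective. The \emph{requirement} $\Req(\Gamma)$ is the class of situations in which some assignment achieves $\Gamma$.
\end{definition}

The relation $\sim_i$ describes what $i$ knows after sharing. Its modality $K_i$ is therefore the distributed knowledge of $S_i$. The modality $D_G$ refers to $\bigcap_{i\in G}{\sim_i}$.

To see the connection with ATL, let $C$ be the set of states and $W$ a set of histories of equal length. Let $\kappa$ give the last state, and let $\sim_i$ be $\approx_{S_i}$. Two extended histories are indistinguishable for $S_i$ iff both their old parts and their new parts are. So a joint strategy from $W$ onwards is the same thing as an assignment. With full sharing and $W$ a class of $\approx_N$, we obtain the truth condition for $\coal{N}$ in~\cite{jzp}. Other choices of $W$ give the readings based on general or common knowledge~\cite{jvdh,schobbens}.

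\subsection{Properties of Requirements}

A \emph{homomorphism} $M'\to M$ is a map on worlds that preserves $\kappa$ and every $\sim_i$. For instance, deleting worlds from $M$ or refining its relations yields such an $M'$. Let $\Hom(B)$ be the class of situations that have a homomorphism to $B$.

\begin{definition}
A class $\cK$ of situations is \emph{monotone} if $M\in\cK$ implies $\Hom(M)\subseteq\cK$. It is \emph{additive} if it contains the empty situation and is closed under finite disjoint unions.
\end{definition}

\begin{proposition}\label{prop:laws}
Every requirement is monotone and additive.
\end{proposition}
\begin{proof}
Given $h\colon M'\to M$, let the class of $w$ use the plan of the class of $h(w)$. On a disjoint union, use the two assignments side by side.\qed
\end{proof}

\begin{proposition}\label{prop:next}
The requirements of $\bigcirc$-goals are exactly the classes $\Hom(B)$ for situations $B$. More generally, given a game and an objective that depends only on the first $t$ moves, one can compute $B$ such that the requirement is $\Hom(B)$.
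\end{proposition}
\begin{proof}
Let the worlds of $B$ be the pairs $(c,\pi)$, where $\pi$ is a profile of plans for $t$ moves that wins from $q_c$. This world has fact $c$. Put $(c,\pi)\sim_i(c',\pi')$ iff $\pi_j=\pi'_j$ for all $j\preceq i$. Successful assignments then correspond to homomorphisms into $B$.

Conversely, given $B$, let each agent $i$ name a $\sim_i$-class of $B$ or pass, without observing anything. From $q_c$ the game moves to \emph{win} if nobody passes and the named classes have a common world with fact $c$. Otherwise it moves to \emph{lose}. A homomorphism into $B$ tells the agents what to name. From a successful assignment we get a homomorphism by choosing such a common world for each $w$.\qed
\end{proof}

If \emph{win} and \emph{lose} are absorbing, this last goal can also be read as a $\U$-goal or a $\Box$-goal. For chains nothing more is needed. The finiteness argument below is familiar from hierarchical games~\cite{bkp}.

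\begin{proposition}\label{prop:chain}
Let $1\preceq2\preceq\dots\preceq n$. There are finitely many monotone additive classes. Each is $\Hom(B)$ for some $B$ and consists of the situations that satisfy, at every world,
\[
\bigvee_{X_1}K_1\bigvee_{X_2}K_2\cdots\bigvee_{X_n}K_n\bigvee_{v\in X_1\cap\dots\cap X_n}\kappa(v),
\]
where $X_i$ ranges over the $\sim_i$-classes of $B$.
\end{proposition}
\begin{proof}
The type of a $\sim_n$-class is its set of facts. For $i<n$, the type of a $\sim_i$-class is the set of types of the $\sim_{i+1}$-classes inside it. There are finitely many types. By downward induction on $i$, two $\sim_i$-classes of the same type map homomorphically into each other.

Every situation is the disjoint union of its $\sim_1$-classes. Let $B$ be the disjoint union of one $\sim_1$-class of each type occurring in the monotone additive class $\cK$. Then $B\in\cK$ and $\cK=\Hom(B)$. The formula says that one can choose $X_1$ for each $\sim_1$-class, then $X_2$ for each $\sim_2$-class, and so on, so as to win the game of Proposition~\ref{prop:next}.\qed
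\end{proof}

Under full sharing the formula reduces to a disjunction of formulas $D_N\varphi$ with $\varphi$ propositional.

\section{The Characterization of Requirements}

A $\U$-goal $\Gamma$ has \emph{deadline} $T$ if every $M\in\Req(\Gamma)$ with $m\geq1$ worlds has an assignment that fulfils the objective within $T(m)$ moves. A nondeterministic Turing machine \emph{accepts $\cK$ in time $f$} if it accepts exactly the members of $\cK$, and has an accepting run of length at most $f(m)$ on each member with $m\geq1$ worlds. Our main results hold for every $N$, every $C$ and every sharing pattern.

\begin{theorem}\label{thm:until}
Let $\cK$ be a class of situations.
\begin{enumerate}
\item $\cK$ is the requirement of a $\U$-goal iff it is monotone, additive and r.e.
\item Let $T$ be nondecreasing with $T(m)\geq\log_2(m+1)$. Then $\cK$ is the requirement of a $\U$-goal with deadline $O(T)$ iff it is monotone, additive and accepted in nondeterministic time $2^{O(T)}$.
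\end{enumerate}
In particular, logarithmic deadlines give exactly the monotone additive classes in \textup{NP}, and polynomial deadlines give exactly those in \textup{NEXPTIME}.
\end{theorem}

\begin{theorem}\label{thm:box}
A class is the requirement of a $\Box$-goal iff it equals $\bigcap_{t\in\mathbb N}\Hom(B_t)$ for a computable sequence $B_0,B_1,\dots$ of situations.
\end{theorem}

The idea for Theorem~\ref{thm:until} is that the coalition must exhibit a homomorphism into some $B\in\cK$. Each member names her class in $B$. The members also answer queries about a tiling that describes $B$ and certifies $B\in\cK$.

There are two obstacles. A finite referee cannot store the names, and relaying them too early would give the agents knowledge they did not have. Moreover, each play involves only one world, yet the same $B$ must be used across a whole connected situation. The following game deals with both.

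\subsection{The Game}

Assume that the pattern is not a chain. If $i\preceq j\preceq i$, then ${\sim_i}={\sim_j}$ in every situation. We keep one agent from each such group and give the others a single action and no observations. So we may assume that $\preceq$ is a partial order.

Remove a greatest element as long as there is one, and call the removed agents \emph{high}. What remains has at least two maximal elements. Call two of them $1$ and $2$, and call the other remaining agents \emph{low}. Number the low agents next, and the high agents last in increasing order. Then:
\begin{itemize}
\item[(O1)] if $i$ is not high, every member of $S_i\setminus\{i\}$ is low;
\item[(O2)] if $i$ is high, then $S_i=\{1,\dots,i\}$.
\end{itemize}

\paragraph{Numbers.}
Numbers are written in base $b=3^n$, least significant digit first. A \emph{name} is a number whose digits all lie in $\{0,1,2\}$. For names $x_1,\dots,x_n$ put
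\[
\langle x_1,\dots,x_n\rangle=\sum_{i=1}^n3^{i-1}x_i .
\]
The sum has no carries. So this is a bijection from tuples of names to $\mathbb N$, it can be checked digit by digit, and its value is below $b^k$ iff all $x_i$ are.

\paragraph{Tilings.}
A \emph{tiling system} has a finite set of tiles, horizontal and vertical compatibility relations, and a set of permitted tiles for each side of a square. Each tile $\theta$ has a label $\lambda(\theta)\subseteq C$. A \emph{tiling of side $L$} is a map $\tau$ from $\{0,\dots,L-1\}^2$ to tiles that respects these constraints. Its \emph{code} is the word $\lambda(\tau(0,0))\cdots\lambda(\tau(L-1,0))$ over $2^C$.

\begin{lemma}\label{lem:tiles}
\begin{enumerate}
\item For every nondeterministic one-tape machine with input alphabet $2^C$ there is a tiling system with these properties. Every code is an accepted word followed by letters $\emptyset$. If $s$ is accepted in $t$ steps and $L>|s|+t$, then some tiling of side $L$ has code $s\,\emptyset^{L-|s|}$.
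\item For every computable sequence $s_0s_1\cdots$ over $2^C$ there is a tiling system with these properties. For each $L$, some tiling has code $s_0\cdots s_{L-1}$. For each $p$, the codes of all sufficiently large tilings have $s_p$ in position $p$.
\end{enumerate}
\end{lemma}
\begin{proof}
Use the standard encoding in which successive rows are successive configurations of a machine with a one-way infinite tape~\cite{bgg}.

For the first clause, the bottom row is an initial configuration, with blanks labelled $\emptyset$. No head crosses a side, accepting configurations repeat, and the top row is accepting.

For the second, the bottom row carries arbitrary letters on a read-only track. A deterministic machine compares them one by one with $s$ and has no next move once it finds a difference. The top and right sides are unrestricted. The quadrant can then be tiled, and every tiling of it has bottom labels $s$. By K\"onig's lemma, arbitrarily large squares with a wrong letter at $p$ would give a tiling of the quadrant with a wrong letter at $p$.\qed
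\end{proof}

\paragraph{The referee.}
Fix a tiling system. We describe a referee with finite memory who reads the actions and sends signals. This is an iCGS: a state consists of the memory and the latest signals, $R_i$ relates the states with the same signal to $i$, and all actions are always available. In $q_c$ the referee remembers $c$ and all signals are blank.

Play has $n+2$ rounds, each of one or more steps. A step takes a constant number of moves. In each step the opponent sends one more digit of every number belonging to the round. He chooses these digits freely.
\begin{itemize}
\item \emph{Naming round $r$}, for $r=1,\dots,n$. The opponent sends a number $y^a_r$ to each $a\in\{1,2\}$. In every step, \emph{before} he sends his digits, agent $r$ tells the referee a digit from $\{0,1,2\}$. Her digits form a name $x_r$.
\item \emph{Query round.} The opponent sends a cell $(y^a_{n+1},y^a_{n+2})$ to each $a\in\{1,2\}$. After the round, $a$ answers with a tile $\theta^a$.
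\item \emph{Recall round.} The opponent sends numbers $z^a_1,\dots,z^a_{n+2}$ to each $a\in\{1,2\}$, and one common cell $u$ to all agents $i\geq3$. After the round, $a$ answers with bits $e^a_1,\dots,e^a_{n+2}$, and each $i\geq3$ answers with a tile $\theta^i$.
\end{itemize}
The intended meaning of $e^a_r=1$ is that $z^a_r=y^a_r$. Agent $1$ is the \emph{keeper} of index $1$, and agent $2$ is the keeper of all other indices. We write $y_r,z_r,e_r$ for the values belonging to the keeper of $r$.

There are two versions of the game. In the \emph{$\U$-version}, all members vote after each step on whether to end the round. A vote that is not unanimous leads to \emph{lose}. In the \emph{$\Box$-version}, the opponent decides when each round ends, and names may only be spelt with the digits $1$ and $2$. In both versions the end of a round is announced to everyone. There are no other signals.

After the last answers the referee makes the following checks.
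\begin{itemize}
\item[(C1)] If agents $1$ and $2$ received the same cell, then $\theta^1=\theta^2$. If they received adjacent cells, the tiles are compatible. If the cell of agent $1$ lies on a side of the square of side $b^\ell$, where $\ell$ is the length of the query round, then $\theta^1$ is permitted there.
\item[(C2)] For each $r$: if $(y^2_r,z^2_r)$ equals $(y^1_r,z^1_r)$ or $(y^1_r+1,z^1_r+1)$, then $e^1_r=e^2_r$. If $y^1_r=z^1_r=0$, then $e^1_r=1$.
\item[(C3)] If $y_r=x_r$ for all $r\leq n$, $e_r=1$ for all $r\leq n+2$, the numbers $z_1,\dots,z_n$ are names, and $(z_{n+1},z_{n+2})=(\langle z_1,\dots,z_n\rangle,0)$, then $c\in\lambda(\theta^2)$.
\end{itemize}
The $\U$-version has two more checks.
\begin{itemize}
\item[(C4)] For each $r$ with $e^1_r=1$: all digits sent for $y^1_r$ are $b-1$ iff all digits sent for $z^1_r$ are $b-1$.
\item[(C5)] If $e_{n+1}=e_{n+2}=1$ and $u=(z_{n+1},z_{n+2})$, then $\theta^i=\theta^2$ for all $i\geq3$.
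\end{itemize}
Every comparison of numbers here involves numbers of the same round and can be made digit by digit. So finite memory suffices. If all checks succeed, play moves to \emph{win}, and otherwise to \emph{lose}. Both states are absorbing. The objective is $\top\,\U\,\mathit{win}$ in the $\U$-version and $\Box\neg\mathit{lose}$ in the $\Box$-version.

\subsection{Winning the Game}

Say that the agents \emph{answer honestly from} a tiling $\tau$ of side $b^\ell$ if each tile they give is the value of $\tau$ at the cell received, and $e^a_r=1$ iff $y^a_r=z^a_r$.

\begin{lemma}\label{lem:honest}
Consider a completed play from $q_c$ in which the agents answer honestly from $\tau$. In the $\U$-version, assume that all rounds have equal length. Let $p=\langle x_1,\dots,x_n\rangle$. If $p\geq b^\ell$ or $c\in\lambda(\tau(p,0))$, then all checks succeed.
\end{lemma}
\begin{proof}
(C1), (C2) and (C4) are immediate. The premise of (C5) implies that $u$ is the cell of agent $2$. The premise of (C3) implies that this cell is $(p,0)$.\qed
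\end{proof}

The next lemma shows that every way of winning yields names and tilings of the intended kind. A situation is \emph{connected} if it is nonempty and the union of its relations connects it.

\begin{lemma}\label{lem:sound}
Suppose an assignment achieves the goal in a connected situation $M$. In the $\Box$-version the following holds for all $1\leq k\leq\ell$. In the $\U$-version it holds for some $k=\ell$.

There are names $x_i(w)<b^k$, each depending only on the $\sim_i$-class of $w$, and tilings $\tau_w$ of side $b^\ell$, such that for all worlds $w$,
\begin{equation}\label{eq:main}
\kappa(w)\in\lambda\bigl(\tau_w(\langle x_1(w),\dots,x_n(w)\rangle,0)\bigr).
\end{equation}
In the $\Box$-version the first $k$ digits of each name are nonzero. In the $\U$-version $\tau_w$ does not depend on $w$.
\end{lemma}

\begin{proof}
The $\sim_i$-class of $w$ determines the plans of all $j\in S_i$, and $S_j\subseteq S_i$ for these $j$. Induction on the number of moves therefore gives:
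\begin{itemize}
\item[($*$)] At $w$, each action of $i$ is a function of the signals sent so far to members of $S_i$. This function depends only on the $\sim_i$-class of $w$.
\end{itemize}
Call the round lengths and the cell $u$ the \emph{public data}. By (O1), the actions of a low agent depend only on the public data. Those of $a\in\{1,2\}$ depend only on the public data and the digits sent to $a$. In Steps 1--4, fix $w$.

\smallskip\noindent\emph{Step 1: the private digits can be varied freely.}
In the $\Box$-version the opponent can combine any public data with any digits for $1$ and $2$.

In the $\U$-version, fix infinite streams from which the digits of $u$ will be taken. We claim that the votes do not depend on the digits sent to $1$ and $2$. Suppose this holds for all earlier votes. The next vote of $1$ is then a function of her digits alone, and likewise for $2$. Since the assignment wins, these two functions agree on every combination of arguments. So both are constant, which proves the claim. All rounds end, again because the assignment wins. Thus the streams determine the public data, and these data occur with all choices of digits for $1$ and $2$.

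\smallskip\noindent\emph{Step 2: a correct reminder is confirmed.}
Fix public data as in Step 1. By (C2), $e^1_r=e^2_r$ whenever both agents receive the same pair $(y,z)$ for index $r$, whatever their other digits are. So both bits are given by one function $f_r(y,z)$. Also by (C2), $f_r(0,0)=1$, and $f_r(y,z)=f_r(y+1,z+1)$ whenever these numbers fit into their rounds. Hence $f_r(y,y)=1$ for every $y$ that fits into both rounds.

\smallskip\noindent\emph{Step 3: lengths.}
In the $\U$-version, apply (C4) to the largest $y$ that fits into both rounds. It shows that the round of $y_r$ is as long as the recall round. So all rounds have the length $k(w)$ of the first, which does not depend on the streams. Put $k=\ell=k(w)$.

In the $\Box$-version, from now on the opponent gives length $k$ to the naming rounds and length $\ell$ to the last two rounds.

\smallskip\noindent\emph{Step 4: the tiling.}
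The tiles $\theta^1$ and $\theta^2$ are given before $u$ is sent, so each is a function of its agent's digits alone. By (C1) they agree whenever the two cells agree. Both are therefore given by one function $\tau_w$ of the cell. The rest of (C1) says that $\tau_w$ is a tiling of side $b^\ell$.

\smallskip\noindent\emph{Step 5: in the $\U$-version, $k(w)$ and $\tau_w$ are constant.}
Let $w\sim_iw'$. Let the opponent send only zeros in the first round. By ($*$), agent $i$ first votes to end the round at the same step in both worlds. So $k(w)=k(w')$.

If $i$ is not low, then $w\sim_1w'$ or $w\sim_2w'$, and $\tau_w=\tau_{w'}$ by ($*$). Suppose $i$ is low, and take any cell $v$ of the square. Let the opponent send $v$ to agent $2$ in the query round, and choose $u=(z_{n+1},z_{n+2})=v$. By Step 2 and (C5), agent $i$ answers $\tau_w(v)$ at $w$ and $\tau_{w'}(v)$ at $w'$. The public data are the same in both plays, so the answers are equal. Again $\tau_w=\tau_{w'}$. The claim follows because $M$ is connected.

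\smallskip\noindent\emph{Step 6: the names.}
In each naming round $r$, let the opponent repeat every digit of agent $r$ to the keeper of $r$, and send zeros to the other one of $1,2$. Let $x_r(w)$ be the names spoken in this play at $w$. We show by induction on $r$, using ($*$), that $x_r(w)$ depends only on the $\sim_r$-class of $w$.

Until she has finished her name, agent $1$ receives only her own digits. Agent $2$ receives only zeros and then her own digits. A low agent sees only the ends of rounds. A high agent $r$ also sees $x_1(w),\dots,x_{r-1}(w)$ and her own digits. By (O2) and the induction hypothesis, these earlier names are determined by her class.

Continue the play by sending the cell $(\langle x_1(w),\dots,x_n(w)\rangle,0)$ to agent $2$, and then choosing $z_r=y_r$ for all $r$. By Step 2 the premise of (C3) holds. Its conclusion is~(\ref{eq:main}).\qed
\end{proof}

\subsection{Proofs of the Theorems}

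\begin{proof}[of Theorem~\ref{thm:until}]
Let $\cK=\Req(\Gamma)$ for a $\U$-goal $\Gamma$. It is monotone and additive by Proposition~\ref{prop:laws}. By K\"onig's lemma, an assignment that achieves $\Gamma$ does so within some number $t$ of moves. A machine can guess $t$ and the at most $nm$ plans for $t$ moves, and check them in time polynomial in $m2^t$. So $\cK$ is r.e., and a deadline $O(T)$ gives time $2^{O(T)}$.

Conversely, let $\cK$ be monotone, additive and r.e. For a chain, Propositions~\ref{prop:next} and~\ref{prop:chain} give a goal with deadline $1$. So assume that the pattern is not a chain.

A finite word $s$ over $2^C$ describes a situation $B_s$. Its worlds are the pairs $(c,p)$ with $p<|s|$ and $c\in s_p$, and the fact of $(c,p)$ is $c$. Put
\[
(c,\langle x_1,\dots,x_n\rangle)\sim_i(c',\langle x'_1,\dots,x'_n\rangle)
\quad\text{iff}\quad x_j=x'_j\text{ for all }j\preceq i .
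\]
Appending letters $\emptyset$ does not change $B_s$. Take a one-tape machine that builds $B_s$ from $s$ and runs the machine for $\cK$ on it. Let $\Gamma$ be the $\U$-version of the game for the tiling system of Lemma~\ref{lem:tiles}(1).

\emph{$\Req(\Gamma)\subseteq\cK$.} Both classes are monotone and additive, so it suffices to consider a connected $M\in\Req(\Gamma)$. Lemma~\ref{lem:sound} gives names and a single tiling. Its code $s$ satisfies $B_s\in\cK$. By~(\ref{eq:main}), the map
\[
h(w)=\bigl(\kappa(w),\langle x_1(w),\dots,x_n(w)\rangle\bigr)
\]
takes values in $B_s$. If $w\sim_iw'$, then $w\sim_jw'$ and hence $x_j(w)=x_j(w')$ for all $j\preceq i$. So $h$ is a homomorphism and $M\in\cK$.

\emph{$\cK\subseteq\Req(\Gamma)$.} Let $M\in\cK$ have $m\geq1$ worlds. Give the classes of each agent distinct names below $b^{\lceil\log_3m\rceil}$. Let $p(w)$ encode the tuple of names of the classes of $w$. Define a word $s$ of length $b^{\lceil\log_3m\rceil}\leq(3m)^n$ by
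\[
s_p=\{\kappa(w)\mid p(w)=p\}.
\]
Then $B_s$ has at most $m$ worlds. Sending $(c,p)$ to any $w$ with $\kappa(w)=c$ and $p(w)=p$ is a homomorphism $B_s\to M$. So $B_s\in\cK$, and $s$ is accepted in some number $t$ of steps.

Take the least $k$ with $b^k>|s|+t$, and a tiling of side $b^k$ whose code extends $s$. The agents end every round after $k$ steps, say the names of their classes, and answer honestly from this tiling. By Lemma~\ref{lem:honest} they win in $O(k)$ moves.

If $\cK$ is accepted in time $2^{O(T)}$, we can take $|s|+t\leq2^{O(T(m))}$. Then $k=O(T(m))$, which proves the second clause.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:box}]
By K\"onig's lemma, the coalition can maintain $P$ forever from $M$ iff for every $t$ it can maintain $P$ for $t$ moves. So Proposition~\ref{prop:next} gives the required sequence.

Conversely, let $\cK=\bigcap_t\Hom(B_t)$. This class is monotone and additive, so Propositions~\ref{prop:next} and~\ref{prop:chain} settle the case of a chain.

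Otherwise, divide the digit positions computably into consecutive finite nonempty blocks $I_0,I_1,\dots$. Make $I_t$ long enough to code each agent's classes in $B_t$ by distinct strings over $\{1,2\}$. For $p=\langle x_1,\dots,x_n\rangle$, call $t$ \emph{complete} if no $x_i$ has a zero in $I_t$. Let $s_p$ be the set of facts $c$ such that, for every complete $t$, the strings of $x_1,\dots,x_n$ in $I_t$ code the classes of a world of $B_t$ with fact $c$. Only blocks within the digits of $p$ can be complete, so $s$ is computable. Let $\Gamma$ be the $\Box$-version of the game for the tiling system of Lemma~\ref{lem:tiles}(2).

Let $M\in\cK$, with homomorphisms $h_t\colon M\to B_t$. At $w$, agent $i$ recites the codes of her classes of $h_0(w),h_1(w),\dots$ until the opponent ends her round. The agents answer honestly from a fixed tiling of side $b^\ell$ whose code is a prefix of $s$. Wherever the names are cut off, we have $\kappa(w)\in s_{\langle x_1,\dots,x_n\rangle}$. By Lemma~\ref{lem:honest}, no completed play is lost. A play with an endless round is not lost either.

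Now let $M\in\Req(\Gamma)$ be connected, and fix $t$. Choose $k$ so that $I_t$ lies within the first $k$ positions. Choose $\ell\geq k$ so that the code of every tiling of side $b^\ell$ agrees with $s$ below $b^k$. Lemma~\ref{lem:sound} gives names for which $t$ is complete and $\kappa(w)\in s_{\langle x_1(w),\dots,x_n(w)\rangle}$. Their strings in $I_t$ therefore code the classes of a world $h(w)$ of $B_t$ with fact $\kappa(w)$. Since $x_i(w)$ depends only on the $\sim_i$-class of $w$, the map $h$ is a homomorphism. As $t$ was arbitrary, $M\in\cK$.\qed
\end{proof}

\subsection{Consequences}

A \emph{positive formula} is a closed formula built from facts, negated facts and variables by $\wedge$, $\vee$, the modalities $K_i$ and $D_G$, and the fixed-point operators $\mu$ and $\nu$. Such formulas express general, distributed, nested and common knowledge of facts, as well as the condition in Example~\ref{ex}(c).

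\begin{corollary}\label{cor:mu}
For every positive formula $\varphi$ there is a $\U$-goal with logarithmic deadline that can be achieved exactly in the situations where $\varphi$ holds at every world.
\end{corollary}
\begin{proof}
For a homomorphism $h$, truth at $h(w)$ implies truth at $w$. This follows by induction on $\varphi$ and on the stages of its fixed points. Truth depends only on the connected component, and a fixed formula can be evaluated in polynomial time. Apply Theorem~\ref{thm:until}.\qed
\end{proof}

The collapse in Proposition~\ref{prop:chain} occurs for no other pattern.

\begin{corollary}\label{cor:undec}
If the pattern is not a chain and $|C|\geq2$, then some $\U$-goal has an undecidable requirement.
\end{corollary}
\begin{proof}
Number the agents as in Section~4.1. For a prime $p$, let $Z_p$ be a cycle of $2p$ worlds. Two facts alternate along it, and consecutive worlds are linked alternately by $\sim_1$ and $\sim_2$. Low agents have the total relation and high agents the identity.

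Each class of $1$ or $2$ contains one world of each of the two facts. So a homomorphism $Z_p\to Z_q$ must wind around $Z_q$ without turning back, and one exists only if $p=q$. Let $A$ be an undecidable r.e.\ set of primes. The situations whose components each map to some $Z_q$ with $q\in A$ form a monotone, additive, r.e.\ class. It contains $Z_p$ iff $p\in A$.\qed
\end{proof}

Maintaining a property is subject to a restriction that achieving one is not. In particular, it cannot replace sharing in the shell game.

\begin{corollary}
For two agents without sharing, neither of the requirements in Example~\ref{ex}(b) and~(c) is the requirement of a $\Box$-goal.
\end{corollary}
\begin{proof}
Let $M_k$ have the worlds $(x,y)\in\{1,\dots,k\}^2$. Agent $1$ sees $x$, agent $2$ sees $y$, and the fact is $L$ iff $x\leq y$. Both requirements contain every $M_k$. Neither contains the situation $I$ consisting of an $L$-world and an $R$-world that nobody can tell apart.

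Suppose that every $M_k$ maps to a situation $B$. For large $k$ there are $x<x'$ such that the images of $(x,x)$ and $(x',x')$ are related by both $\sim_1$ and $\sim_2$. The images of the $L$-world $(x,x)$ and the $R$-world $(x',x)$ are then also related by both. So $I\in\Hom(B)$. By Theorem~\ref{thm:box}, a $\Box$-requirement containing all $M_k$ contains $I$.\qed
\end{proof}

\section{The Characterization of Coalition Powers}

We now consider all coalitions and all targets in one game. Fix a finite nonempty set $O$ of outcomes. A \emph{game form} is an iCGS with initial states $q_c$ and an outcome attached to each state, such that the outcome is eventually constant on every path. This value is the outcome of the path. The opponent belongs to no coalition. A nonempty $G\subseteq N$ shares knowledge according to the restriction of $\preceq$ to $G$.

A \emph{$G$-demand} is a situation for $G$ in which each world $w$ also has a target $X_w\subseteq O$. The coalition \emph{meets} it if some assignment forces, for every $w$, the outcome from $q_{\kappa(w)}$ into $X_w$, whatever the other agents do. Consider these laws for a family $(E_G)$ of classes of demands.

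\begin{itemize}
\item[(P1)] No demand in $E_G$ has an empty target.
\item[(P2)] If $M\in E_G$, $h\colon M'\to M$ is a homomorphism of the underlying situations, and $X'_w\supseteq X_{h(w)}$ for all $w$, then $M'\in E_G$.
\item[(P3)] Let $M\in E_G$, $\kappa(w)=\kappa(w')$, and $w\sim_iw'$ for all $i\in G$. Replacing $X_w$ by $X_w\cap X_{w'}$ gives a demand in $E_G$.
\item[(P4)] Let $M$ be an $H$-demand. Let finitely many demands $M_l\in E_{G_l}$ be obtained from $M$ by restricting to worlds $W_l$ and agents $G_l\subseteq H$, with new targets $X^l_w$. Suppose that for $l\neq l'$ no class of an agent in $G_l\cap G_{l'}$ meets both $W_l$ and $W_{l'}$. If $X_w\supseteq\bigcap\{X^l_w\mid w\in W_l\}$ for all $w$, then $M\in E_H$. An empty intersection is $O$.
\end{itemize}

On one-world demands these give the familiar laws verified in~\cite[Proposition~2]{jzp}. Law (P3) says that a coalition acts alike in worlds that its distributed knowledge cannot separate. Law (P4) is superadditivity for disjoint sets of \emph{information sets}: an agent may join different subcoalitions depending on what she knows.

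\begin{theorem}\label{thm:pauly}
Suppose that there is no sharing or that the pattern is a chain. For each nonempty $G\subseteq N$, let $E_G$ be an r.e.\ class of $G$-demands. There is a game form in which every $G$ meets exactly the demands in $E_G$ iff \textup{(P1)--(P4)} hold.
\end{theorem}

\begin{proof}
In a game form, (P1) and (P3) are immediate, and (P2) follows as in Proposition~\ref{prop:laws}. For (P4), a class of agent $i$ meets at most one $W_l$ with $i\in G_l$. It uses the plan it has in that demand, and any plan if there is no such $l$.

Conversely, assume the laws. Let $\cK_G$ be the class of situations for $G$, over the facts $C\times O$, that become members of $E_G$ when $(c,o)$ is read as fact $c$ with target $O\setminus\{o\}$. This class is r.e., monotone by (P2), and additive by (P4). The proof of Theorem~\ref{thm:until} gives a goal $\Gamma_G$ with requirement $\cK_G$. For a chain it is decided by the coalition's first move. Call $X\subseteq O$ \emph{admissible} for $G$ and $c$ if the one-world demand $(c,X)$ is in $E_G$.

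\smallskip\noindent\emph{The game form.} From $q_c$, the opponent secretly picks $o\in O$. At the same time each agent names a coalition containing her, or abstains. A coalition is \emph{formed} if all its members name it, so formed coalitions are disjoint. No signal is sent at this point. Each formed $G$ then goes through three stages on its own.
\begin{enumerate}
\item It plays $\Gamma_G$ from $(c,o)$ until it wins or a member quits. The opponent moves separately in each of these games.
\item Its members are told $c$ and may exchange bits through the referee, until its least member announces an admissible set $X$.
\item From then on $G$ imposes a constraint. The constraint is $X$ if it won $\Gamma_G$, and $X\cup\{o\}$ otherwise.
\end{enumerate}
By (P4) and (P1), admissible sets of disjoint coalitions have a common element. The current outcome is $o$ if $o$ satisfies all constraints imposed so far. Otherwise it is the first outcome, in a fixed order, that satisfies them. At most $n$ constraints are ever imposed, so the outcome stabilizes.

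\smallskip\noindent\emph{Every $M\in E_G$ is met.} Form the situation with worlds $(w,o)$ for $o\notin X_w$, facts $(\kappa(w),o)$, and relations inherited from $M$. By (P2) it lies in $\cK_G$. Take an assignment that achieves $\Gamma_G$ there, say within $t$ moves.

The members name $G$ and follow this assignment, using any plan in classes that do not occur. They quit if they have not won after $t$ moves. They then tell each other their classes. They announce the intersection $X$ of the targets of all worlds with these classes and fact $c$. This set is admissible by (P3) and (P2), and $X\subseteq X_w$ for the actual world $w$. If $o\notin X_w$, they have won $\Gamma_G$. In either case their constraint is contained in $X_w$.

\smallskip\noindent\emph{Every demand $M$ met by $H$ lies in $E_H$.} Fix an assignment that meets $M$, and let the members of $N\setminus H$ abstain. The coalition that an agent names depends only on her class. So does her plan in the first stage. Without sharing this holds because she sees only the signals of her own game. For a chain it holds because her only relevant move precedes all signals.

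If $G$ is formed at $w$, let $V^G_w$ be the set of $o$ for which $G$ wins the first stage against all moves of the opponent. Otherwise put $V^G_w=\emptyset$. The situation with worlds $(w,o)$ for $o\in V^G_w$ belongs to $\Req(\Gamma_G)=\cK_G$. By (P3) and (P2), the $G$-demand on
\[
W_G=\{w\mid V^G_w\neq\emptyset\}
\]
with targets $O\setminus V^G_w$ is in $E_G$. Each class names at most one coalition, so these demands satisfy the disjointness condition of (P4).

Finally, suppose $o\notin V^G_w$ for all $G$. At $w$ the opponent can pick $o$ and keep all formed coalitions from winning, since their first stages are independent. The outcome is then $o$, so $o\in X_w$. Thus $X_w\supseteq\bigcap_G(O\setminus V^G_w)$, and (P4) gives $M\in E_H$.\qed
\end{proof}

\section{Related Work}

Coalitions that pool their knowledge are studied in~\cite{gde,jzp,nt}. These works give validities, axiomatizations and model-checking algorithms for a fixed notion of group knowledge. Work on knowledge and coordination~\cite{hm,bzm,moses} starts from a task and derives the knowledge it needs. Our theorems describe all the answers that such an analysis can have for ATL goals in finite games.

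The reading of a bounded task as a homomorphism problem, as in Proposition~\ref{prop:next}, is standard in distributed computing~\cite{glr} and makes it a constraint satisfaction problem~\cite{fv}. Homomorphisms between epistemic models are used for coordination games in~\cite{bkp}. It is also well known that a class of finite structures closed under homomorphic preimages and disjoint unions is the class of structures mapping to some countable template~\cite{bodirsky}. That yields a game with infinitely many actions. Theorem~\ref{thm:until} shows that a finite game suffices exactly for the r.e.\ classes, and its second clause is a capture result in the spirit of Fagin's theorem~\cite{fagin}.

Using two agents with incomparable information to check a computation goes back to~\cite{pr,pnueli}; see also~\cite{fs,dt}. Check (C1) is the tiling test of Bernstein et al.~\cite{bgiz}. Check (C2) is a small consensus game in the sense of Berwanger and van den Bogaard~\cite{bvdb}. Their characterization of the context-sensitive languages by such games is the closest result we know of. It concerns words observed during play. The hardness results just cited build a new game for each input. Here a single game must give the prescribed answer on every epistemic model, although neither the model nor the agents' classes are visible to the referee. This is the purpose of the naming order and of checks (C3)--(C5).

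Pauly's representation theorem~\cite{pauly}, corrected for infinite outcome sets in~\cite{gjt}, has been extended to paths~\cite{gj} and to more general game frames~\cite{cja}. In these theorems powers do not vary with an epistemic model. Theorem~\ref{thm:pauly} adds this dependence. The device of forming a coalition by unanimous declaration is adapted from Pauly's proof. His maximality condition for the grand coalition is absent here because the opponent lies outside $N$.

\section{Conclusion}

We have characterized the knowledge requirements of ATL goals in finite games under every transitive sharing pattern. Along a chain, nested distributed knowledge is all that a goal can require. In general, monotonicity, additivity and recursive enumerability are the only restrictions for until goals, and the complexity of a requirement corresponds to the deadline with which it can be realized.

Two cases remain open. The proof of Lemma~\ref{lem:sound} uses transitivity, because otherwise observed actions can carry further information. Theorem~\ref{thm:pauly} does not cover the remaining transitive patterns, where members of one subcoalition may watch another being tested.

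\end{document}
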